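# A dual active set algorithm for exact convex regression on arbitrary designs in nearly linear time

Claude

*Autonomous unpublished manuscript*

MSC: 90C20, 65K05, 62G08

**Abstract**

Convex regression asks for the convex vector nearest, in the least squares sense, to a given vector $y\in\mathbb R^n$. We give a deterministic dual active set algorithm that finds it exactly in $O(n\log^6 n)$ arithmetic operations and comparisons, for equal weights and arbitrary design points. The bound depends neither on $y$ nor on the spacing of the points, and the algorithm is strongly polynomial. For positive weights the bound is $O(n\log^5 n\log N)$, where $N$ is the sum of the weights divided by the smallest one. The active set only grows. Started from any subset $S$ of the optimal active set, the algorithm stops after at most $n-2-|S|$ iterations. We also show that an earlier algorithm of this type, proposed for equally spaced points with an $O(n^3)$ bound, can return a non-optimal vector.

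**Keywords:** convex regression, dual active set algorithm, strongly polynomial algorithm, nearly linear time, interior point method.

**Introduction.** Let $x_1<\dots<x_n$, $n\ge3$, be design points. The *kink* of $z\in\mathbb R^n$ at an index $1<v<n$ is

$$\kappa_v(z)=\frac{z_{v+1}-z_v}{x_{v+1}-x_v}-\frac{z_v-z_{v-1}}{x_v-x_{v-1}}.$$

The vector $z$ is convex if none of its kinks is negative. For $x_i=i$ the kinks are the second differences. Given $y\in\mathbb R^n$ and weights $w_i>0$, convex regression is the problem

$$\frac12\sum_{i=1}^n w_i(z_i-y_i)^2\to\min,\qquad z\ \text{convex}.\tag{1}$$

We scale the weights so that the smallest is 1 and put $N=\sum_i w_i$. For equal weights $N=n$. If repeated design points of an unweighted sample are pooled, $N$ is at most the sample size.

Problem (1) goes back to Hildreth [2]. Iterative projection methods [2, 3] and finite active set methods [4, 5] are known; see the survey [6]. The monotone analogue is solved in linear time [7]. Burdakov and Sysoev [8] gave a dual active set algorithm for its regularized version. Convex fitting in the maximum norm takes linear time, or nearly linear time to a prescribed accuracy if there are weights [9].

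Gudkov, Mironov, Sidorov and Tyshkevich [1] considered (1) with $x_i=i$ and $w_i=1$. Their algorithm repeatedly adds all violated constraints to the active set. Their main theorem asserts that it reaches the optimum in at most $n-1-|S|$ iterations, and they bound its cost by $O(n^3)$. We show in Section 1 that the optimality assertion is false.

General methods give two kinds of bounds for (1). Extensions [11, 12] of Tardos's theorem [10] solve it exactly, in a number of operations that is polynomial in $n$ and in the encoding length of the design. Strongly polynomial algorithms for general linear programming have also appeared [13], with bounds of high degree. Interior point methods for programs of small treewidth [14, 15] run in nearly linear time, but they are randomized and approximate, and their cost depends on the accuracy and the conditioning. We know of no published exact algorithm for (1) whose cost is nearly linear and independent of both $y$ and $x$.

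In this paper we construct such an algorithm for equal weights. General weights replace one factor $\log n$ by $\log N$. As in [1], the active set only grows, but a constraint is added only when its optimal multiplier is certified to be positive. Two devices remove the dependence on the design: a Lipschitz regularization of the multipliers (Lemma 2) and an explicit interior starting point (Lemma 5). A search procedure (Lemma 6) confines the work to places where constraints are about to be decided.

Several ingredients are borrowed. Fixing constraints by approximate solutions is Tardos's idea [10]. Lemma 4 combines the potential function of [16, 17, 18], the partial updating of [19] and a tree representation in the spirit of [14]; we prove the deterministic version that we need. Lemma 3 uses the hull merging of [20]. The charging argument of Lemma 6 resembles moat growing [21].

An *operation* means an addition, subtraction, multiplication, division, comparison or memory access.

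## 1. The dual active set algorithm for convex regression

**Preliminary analysis.** Let $z^*$ solve (1). By the Karush–Kuhn–Tucker conditions there are $\mu^*_v\ge0$ such that

$$\sum_i w_i(z_i^*-y_i)u_i=\sum_{1<v<n}\mu_v^*\kappa_v(u)\quad(u\in\mathbb R^n),\qquad \mu_v^*\kappa_v(z^*)=0.\tag{2}$$

Put $\mu_1^*=\mu_n^*=0$ and $S^*=\{v:\kappa_v(z^*)=0\}$. Let $L(S)$ be the space of vectors whose kinks vanish on $S$, and let $z(S)$ minimize the objective of (1) over $L(S)$. This is a linear spline fit, so a tridiagonal system gives $z(S)$ in $O(n)$ operations.

A violated constraint need not belong to $S^*$. Take $x_i=i$, $w_i=1$ and $y=(0,0,-1,6,1)$. The second differences are $-1,8,-12$, so the algorithm of [1] activates the first and third constraints. It obtains the convex vector $\frac1{35}(-6,12,30,68,106)$ and stops with squared error $846/35>24$. The convex vector $(0,0,1,2,3)$ has squared error $24$.

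*Nodes.* Our algorithm partitions $\{1,\dots,n\}$ into three sets:

- the active set $S\subset S^*$;
- a set $F$, containing $1$ and $n$, on which $\mu^*$ vanishes;
- the set $U$ of *undecided* indices.

The *nodes* are $1$, $n$, the elements of $U$, and their neighbours in $U\cup F$. Nodes in $F$ are called *free*. At most two free nodes occur in a row. We add to the list of nodes two *dummy points* $0$ and $n+1$, with $x_0=x_1-1$ and $x_{n+1}=x_n+1$. All vectors vanish there, and convexity always ignores these points.

From now on, intervals $[p,q]$, neighbours $v^-,v^+$, slopes and kinks refer to this list. If vectors $a,b$ vanish at $p$ and $q$, then

$$\sum_{p<v<q}a_v\kappa_v(b)=\sum_{p<v<q}b_v\kappa_v(a),\qquad |\text{any slope of }a\text{ on }[p,q]|\le\sum_{p<v<q}|\kappa_v(a)|.\tag{3}$$

The first relation is summation by parts. The second holds because the slopes of $a$ cannot all have the same strict sign.

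For a vector $t$ on the nodes, let $f(t)$ be the least value of the objective of (1) over those $z\in L(S)$ that equal $t$ at the nodes. This is a quadratic function. Its Hessian $G$ is tridiagonal, and

$$|t|_2^2\le t^\top Gt\le N|t|_\infty^2,\qquad G_{vv^+}\ge0\ \text{ if } v\text{ or }v^+\text{ is undecided}.\tag{4}$$

Indeed, $t^\top Gt$ is the minimum of $\sum w_iz_i^2$ over the same $z$, and this minimization splits over the gaps between consecutive nodes. Linear interpolation gives the upper bound. In a gap next to an undecided node, $z$ must be the linear interpolant, whose coefficients are non-negative. It follows from (4) that $|G_{uv}|\le N$ and $|Gt|_\infty\le3N|t|_\infty$.

Deleting a node changes $f$ in $O(1)$ operations. If the node moves to $S$, we substitute the interpolated value for its variable. If it is free and no longer needed, we minimize over its variable.

Let $t^*$ be the restriction of $z^*$ to the nodes. It is convex. For $u\in L(S)$ only undecided $v$ contribute to the right side of (2), and their kinks depend only on the values at the nodes. Hence $z^*$ attains the minimum defining $f(t^*)$, and (2), (3) give

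$$\partial_vf(t^*)=\kappa_v(\mu^*)\quad\text{for every node }v.\tag{5}$$

*Scores.* Let $\hat\kappa_v(t)$ be the height of the chord through $v^-$ and $v^+$ above $t_v$. With $h_\pm=|x_{v^\pm}-x_v|$,

$$\hat\kappa_v(t)=\frac{h_+t_{v^-}+h_-t_{v^+}}{h_-+h_+}-t_v=\frac{h_-h_+}{h_-+h_+}\,\kappa_v(t).$$

Define

$$\theta_v=\max\Big\{0,\ \max_{u\ne v}\frac{\mu_v^*-\mu_u^*}{|x_v-x_u|}\Big\},$$

where $u$ runs over the list. The *score* of an undecided node is $\sigma_v=\max\{\theta_v,\hat\kappa_v(t^*)\}$. Free nodes and dummy points have $\theta_v=0$ and are given score $0$. The algorithm does not know the scores.

*Reference values.* For a node $c$, let $a<c<b$ be the nearest undecided nodes on each side, or dummy points if there are none. They are at most three steps from $c$. Let $r_c$ be the $c$-th coordinate of a minimizer of

$$E_c(t)=\sum_{a\le v\le b}(\partial_vf(t))^2+\hat\kappa_a(t)^2+\hat\kappa_b(t)^2,\tag{6}$$

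where terms belonging to dummy points are omitted. This least squares problem has bounded size. We call $c$ *$\beta$-good* if $|r_c-t_c^*|\le\beta$ and $\theta_c\le\beta$. Dummy points are always good.

*Working sets.* Let $W$ be a set of nodes. The other nodes and the dummy points are *cuts*. A maximal interval of $W$ is a *run*. Let $t^W$ solve

$$f(t)\to\min,\qquad t_c=r_c\ \text{ at cuts},\qquad\kappa_v(t)\ge0\ \text{ for }v\in W\setminus\{1,n\}.\tag{7}$$

This problem splits into one feasible problem for each run. Its multipliers $\mu^W\ge0$ are extended by zero to all other points. The residual

$$\rho_v=\partial_vf(t^W)-\kappa_v(\mu^W)$$

vanishes on $W$.

For cuts $p\le q$, let $\breve t$ be the greatest convex minorant of $t^W$ on the nodes of $[p,q]$. The *defect* of this interval is

$$D(p,q)=\max\Big\{\max_{p<v<q}|\rho_v|,\ \max_{p\le v\le q}(t_v^W-\breve t_v)\Big\}.$$

It depends only on $W\cap[p,q]$, and it does not increase when the interval shrinks. It is zero for consecutive cuts.

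**A dual active set algorithm for arbitrary designs.** Put

$$\Lambda=100N^4,\qquad H=\lceil\log_2(n+2)\rceil.$$

Fix a balanced binary tree whose leaves are the dummy points and the indices outside the initial active set. The root has level $H$, and each child is one level below its parent. We identify a vertex $I$ with the points of the current list below it.

Each iteration has a tolerance $\beta$, and we write $\beta_h=\Lambda^{3h}\beta$. To *solve* a run means to compute $\tilde t$ on it with $|\tilde t-t^W|_\infty\le\beta/\Lambda$. We then define $\tilde\mu$ on the run by $\kappa_v(\tilde\mu)=\partial_vf(\tilde t)$. At cuts $\tilde t=r$ and $\tilde\mu=0$. Let $\tilde D$ be the defect computed from $\tilde t,\tilde\mu$. The tree supplies an estimate $\hat D$ with $\tilde D\le\hat D\le N\tilde D$ (Lemma 3).

Let $I$ have level $h$ and children $I_1,I_2$. The procedure Test$(I)$ first solves the run between the last cut of $I_1$ and the first cut of $I_2$, if there is one. The test *passes* if $I$ has no cuts, or if $\hat D(p,q)\le\beta_h$ for its first and last cuts $p,q$. At a leaf it always passes.

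> SEARCH$(I)$
>
> **begin**
> - **if** Test$(I)$ passes **then** return;
> - Search$(I_1)$; Search$(I_2)$; $j\leftarrow0$;
> - **while** Test$(I)$ fails **do**
>   - in each of $I_1,I_2$, move the first $2^j$ and the last $2^j$ cuts to $W$;
>   - $j\leftarrow j+1$;
>
> **end**

Dummy points are never moved, and nothing is moved from an end occupied by one. If fewer cuts are available than requested, all the available ones are moved.

> THE DUAL ACTIVE SET ALGORITHM
>
> **begin**
> - Input $x,y,w$ and $S\subset S^*$, for example $S=\varnothing$;
> - $F\leftarrow\{1,n\}$; $W\leftarrow\varnothing$; compute $f$ and $r$;
> - **while** $\varepsilon:=\hat D(0,n+1)>0$ **do**
>   - $\beta\leftarrow\varepsilon/\Lambda^{6H+7}$; $\gamma\leftarrow\Lambda^{3H+2}\beta$; Search(root);
>   - (A) move to $S$ every undecided $v\in W$ such that $\tilde\mu_v-\tilde\mu_u>2\gamma|x_v-x_u|$ for some $u$ in its run or for one of the two adjacent cuts $u$; then delete these nodes;
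>   - (B) move to $F$ every undecided $v$ with $\hat\kappa_v(\tilde t)>2\gamma$ in the shortened list;
>   - delete the free nodes that are no longer needed; update $f$ and $r$; $W\leftarrow\varnothing$;
> - Return $z(S)$;
>
> **end**

## 2. The convergence analysis of the dual active set algorithm

**Lemmas.** The first lemma shows that a reference value can be wrong only near a node of large score.

LEMMA 1. *The value $r_c$ does not depend on the minimizer of (6) that is chosen. If $\sigma$ is the largest score within four steps of $c$, then $c$ is $18N\sigma$-good.*

*Proof.* Let $u$ be a vector with $|(Gu)_v|\le\eta$ on $[a,b]$ and $|\hat\kappa_a(u)|,|\hat\kappa_b(u)|\le\eta$, omitting dummy points. We claim that $|u_c|\le3N\eta$.

If $a$ is a dummy point, or $|u_a|\le\eta$, or $u_au_{a^+}\ge0$, put $a'=a^+$. Otherwise the chord value $u_a+\hat\kappa_a(u)$ has the sign of $u_a$, while $u_{a^+}$ has the opposite sign. Then $u_{a^-}$ has the sign of $u_a$, and we put $a'=a$. Choose $b'\in\{b^-,b\}$ symmetrically.

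Let $\psi$ equal $u$ on $[a',b']$ and zero elsewhere. The difference $\psi^\top Gu-\psi^\top G\psi$ consists of at most two boundary terms. By (4) and the choice of $a',b'$, each is at least $-N\eta|\psi|_2$. Since $[a,b]$ has at most seven nodes,

$$|\psi|_2^2-2N\eta|\psi|_2\le\psi^\top Gu\le\sqrt7\,\eta|\psi|_2.$$

This proves the claim. The case $\eta=0$ gives uniqueness.

The slope of $\mu^*$ between $v$ and $v^+$ is at most $\max\{\theta_v,\theta_{v^+}\}$ in absolute value. Hence (5) gives $E_c(t^*)\le7(2\sigma)^2+2\sigma^2=30\sigma^2$. If $t$ minimizes $E_c$, orthogonality of the least squares residual shows that $u=t-t^*$ satisfies the hypotheses with $\eta=\sqrt{E_c(t^*)}\le6\sigma$. Finally, $\theta_c\le\sigma$. □

The next lemma shows that two good cuts isolate the interval between them. Its constants do not involve the design.

LEMMA 2. *Let $\beta\ge0$ and let $p\le q$ be $\beta$-good cuts.*

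(i) *If $D(p,q)\le\beta$, then on $[p,q]$ the entries of $t^W-t^*$ and the slopes of $\mu^W-\mu^*$ are at most $\Lambda\beta$ in absolute value, and every cut is $\Lambda\beta$-good.*

(ii) *If every cut in $[p,q]$ is $\beta$-good, then $D(p,q)\le\Lambda\beta$.*

*Proof.* (i) Write $t=t^W$ and $\mu=\mu^W$. If $\kappa_v(\breve t)>0$, then $\breve t_v=t_v$ and $\kappa_v(t)>0$. Hence $\mu_v\kappa_v(\breve t)=0$.

Let

$$\varphi_v=\min_u\big(\mu_u^*+\beta|x_u-x_v|\big),\qquad\mu^\flat=\mu^*-\varphi,$$

where $u$ runs over the whole list. The slopes of $\varphi$ are bounded by $\beta$, and $0\le\mu^\flat\le\mu^*$. Moreover, $\mu_v^\flat=0$ whenever $\theta_v\le\beta$. Thus $\nu=\mu-\mu^\flat$ vanishes at $p$ and $q$. It also vanishes at $1$ and $n$. Both $\breve t$ and $t^*$ are convex, so complementarity gives

$$\sum_{p<v<q}\nu_v\kappa_v(\breve t-t^*)=-\sum_{p<v<q}\big(\mu_v\kappa_v(t^*)+\mu_v^\flat\kappa_v(\breve t)\big)\le0.\tag{8}$$

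At $p$ and $q$ we have $|\breve t-t^*|\le\beta$. Subtract from $\breve t-t^*$ the affine function agreeing with it at these two points. Call the result $\delta$, and extend it by zero. By (5), for $p<v<q$,

$$(G\delta)_v=\kappa_v(\nu)+e_v,\qquad|e_v|\le(1+2+3N+3N)\beta\le7N\beta.$$

The four error terms come from $\rho$, $\varphi$, $\breve t-t$ and the affine function. By (3) and (8), $\sum\delta_v\kappa_v(\nu)\le0$. Therefore $|\delta|_2^2\le\delta^\top G\delta\le|e|_2|\delta|_2$, and $|\delta|_2\le7N^2\beta$.

It follows that $|t-t^*|\le9N^2\beta$ and $|\kappa_v(\nu)|\le22N^3\beta$. By (3), the slopes of $\mu-\mu^*=\nu-\varphi$ are at most $23N^4\beta$ in absolute value.

Let $c\in[p,q]$ be a cut. Then $r_c=t_c$ and $\mu_c=0$. Since $\mu\ge0$, we get $\mu_c^*-\mu_u^*\le23N^4\beta|x_c-x_u|$ for $u\in[p,q]$. The bounds $\theta_p,\theta_q\le\beta$ extend this to all $u$. So $c$ is $\Lambda\beta$-good.

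(ii) Apply the estimates just obtained to each pair of consecutive cuts. Then $t^*-9N^2\beta$ is a convex minorant of $t$ on $[p,q]$, so $t-\breve t\le18N^2\beta$. Also

$$|\rho_v|=|(G(t-t^*))_v-\kappa_v(\mu-\mu^*)|\le(27N^3+46N^4)\beta\le\Lambda\beta.\qquad□$$

LEMMA 3. *The tree can be maintained so that changing a leaf takes $O(\log^2n)$ operations. In the same time it returns, for a given interval, a number $\hat D$ with $\tilde D\le\hat D\le N\tilde D$.*

*Proof.* The residuals require only range maxima.

For the other part of the defect we use the following result of [20]. Suppose two sets of at most $n$ points are separated by a vertical line, and their lower hulls are stored in balanced search trees. Then their common tangent and the lower hull of their union can be found in $O(\log n)$ operations. Copying the search paths leaves the two given hulls intact.

Each vertex $I$ stores the lower hull of its points $(x_v,\tilde t_v)$, without dummy points, and a number $e(I)$. Put $e=0$ for at most one point. If one child is empty, copy the data of the other. Otherwise put

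$$e(I)=\max\{e(I_1),e(I_2)\}+g(I),$$

where $g(I)$ is the larger of the heights, above the hull of $I$, of the last point of $I_1$ and the first point of $I_2$.

Let $d(I)$ be the largest height of a point of $I$ above its hull. On $I_1$, the difference between the hulls of $I_1$ and $I$ is zero up to the common tangent, and non-negative and convex afterwards. It is therefore largest at the last point of $I_1$, where it is at most $g(I)$. The same argument applies to $I_2$. By induction, $d(I)\le e(I)$.

Conversely, $g(I),d(I_1),d(I_2)\le d(I)$, so $e(I)\le n\,d(I)$. An update recomputes $O(\log n)$ vertices. A query combines $O(\log n)$ vertices by the same rule. □

The next lemma is a general statement about banded problems, and its notation is local.

LEMMA 4. *Let $f$ be a quadratic function on $\mathbb R^k$ with tridiagonal Hessian $G\succeq I$. Consider affine constraints $s(t)\ge0$ with Jacobian $A$. Suppose that each constraint is attached to a position $v$ and involves only $t_{v-1},t_v,t_{v+1}$, and that each position has between one and three constraints.*

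*Call $(t,\lambda)$ interior if $s(t)>0$, $\lambda>0$ and $\nabla f(t)=A^\top\lambda$. Given an interior pair with all products $s_i\lambda_i$ in $[P/\Gamma,P]$, where $\Gamma\ge2$, one can find a point within distance $\sqrt{P/\Gamma}$ of the minimizer in $O(k\log^2(2k)\log(k\Gamma))$ operations.*

*Proof.* Let $(t^\circ,\lambda^\circ)$ be optimal. For an interior pair,

$$|t-t^\circ|_2^2\le(t-t^\circ)^\top G(t-t^\circ)=(\lambda-\lambda^\circ)^\top(s-s^\circ)\le\lambda^\top s.$$

So it suffices to bring all products below $P/(3k\Gamma)$.

Take an integer $\ell$ of order $C_1\log2k$, put $\alpha=c/\ell$, and take an integer $J$ of order $C_2\sqrt k/\alpha$. The absolute constants are chosen in this order: $c$ small, $C_2$ large, $C_1$ large. We keep *snapshots* $\bar s_i,\bar\lambda_i$ within a factor $1+O(\alpha)$ of $s_i,\lambda_i$. Initially they equal the given values.

*Stages.* At the start of a stage put $\pi_i=\bar s_i\bar\lambda_i$ and $K=\{i:\pi_i\le2\pi_{\min}\}$. If $K$ contains all constraints, set $\pi_i'=\pi_{\min}/2$. Otherwise set $\pi_i'=\max\{\pi_i,2\pi_{\min}\}$. We show below that the values $\pi_i$ of the next stage are within a factor $1.1$ of $\pi_i'$.

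While $\pi_{\max}/\pi_{\min}>2$, each stage then multiplies this ratio by at most $0.61$ and multiplies $\pi_{\max}$ by at most $1.1$. Afterwards the ratio stays at most 2, and each stage multiplies $\pi_{\min}$ by at most $0.55$. Thus $O(\log k\Gamma)$ stages suffice.

*Steps.* A stage has $J$ steps. After $j$ of them put

$$\tau_i=\frac{s_i\lambda_i}{\pi_i+(j/J)(\pi_i'-\pi_i)}.$$

We also keep snapshots $\bar\tau_i$ within a factor $1+O(\alpha)$ of $\tau_i$, starting each stage with $\bar\tau_i=1$. With $\omega_i=\pi_i/\pi_{\min}\ge1$, define the dual norms $\|h\|^2=\sum\omega_ih_i^2$ and $\|g\|_*^2=\sum g_i^2/\omega_i$.

Let $g_i=\bar\tau_i^{\,\ell}-\bar\tau_i^{-\ell}$, and let $\nu$ be the least power of two with $\nu\ge\max\{1,\|g\|_*\}$. Put $h_i=-\alpha g_i/(\omega_i\nu)$, so that $\|h\|\le\alpha$. A step adds to $(t,\lambda)$ the solution of

$$G\Delta t=A^\top\Delta\lambda,\qquad\Delta s=A\Delta t,\qquad a_i+b_i=h_i,\tag{9}$$

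where $a_i=\Delta s_i/\bar s_i$ and $b_i=\Delta\lambda_i/\bar\lambda_i$.

We prove by induction that $|\log\tau_i|\le1/20$. Under this hypothesis $\bar s_i\bar\lambda_i/\pi_i$ lies between two positive absolute constants. Since $\sum\bar s_i\bar\lambda_ia_ib_i=\Delta t^\top G\Delta t\ge0$, we obtain $\|a\|^2+\|b\|^2=O(\alpha^2)$. In particular the pair stays interior.

The step changes $\log(s_i\lambda_i)$ by $h_i+O(\alpha(|a_i|+|b_i|))$. It changes the logarithm of the denominator of $\tau_i$ by $O(1/J)$, and only on $K$, where $\omega_i\le2$. Hence $\log\tau_i$ changes by $h_i+e_i$, where

$$\|e\|=O(\alpha^2+\sqrt k/J)\le\alpha/10.$$

Let $\Phi=\sum(\tau_i^\ell+\tau_i^{-\ell})$. By the mean value theorem, $\Delta\Phi=\ell\sum\tilde g_i(h_i+e_i)$, where $\tilde g_i=2\sinh(\ell\log\bar\tau_i+O(\ell\alpha))$. Since $\ell\alpha=c$ is small, $|\tilde g_i-g_i|\le(|g_i|+2)/10$. Also $\|g\|_*^2/\nu\ge(\|g\|_*-1)/2$. Therefore

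$$\frac{\Delta\Phi}{\ell\alpha}\le-\frac{\|g\|_*-1}{2}+\frac{\|g\|_*}{10}+\frac{11}{100}\big(\|g\|_*+2\sqrt{3k}\big)\le\sqrt{3k}.$$

At the start of the stage $\Phi=O(k)$, so throughout it $\Phi=O(k+\ell\alpha J\sqrt k)=O(\ell k)$. For large $C_1$ this gives $|\log\tau_i|\le1/20$. The induction is complete, and the claim about the next stage follows. Since $\|g\|_*=O(\ell k)$, doubling finds $\nu$ in $O(\log2k)$ operations.

*Implementation.* Eliminating $\Delta\lambda$ from (9) shows that $\Delta t$ minimizes

$$\frac12\Delta t^\top G\Delta t+\sum_i\Big(\frac{\bar\lambda_i}{2\bar s_i}(A\Delta t)_i^2-\bar\lambda_ih_i(A\Delta t)_i\Big).$$

This is a sum over positions $v$ of quadratic forms in $\Delta t_{v-1},\Delta t_v,\Delta t_{v+1}$ and $1/\nu$. Build a balanced binary tree of depth $d=O(\log2k)$ on the positions. For a vertex $I=[p,q]$ let

$$\xi_I=(\Delta t_{p-1},\Delta t_p,\Delta t_q,\Delta t_{q+1},1/\nu),$$

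omitting repeated or non-existent coordinates. The variables strictly between $p$ and $q$ occur only in the terms belonging to $I$. Thus the step on $I$ is a linear function of $\xi_I$, and this function depends only on the snapshots in $I$. The vertex stores:

- the sum of its terms, minimized over those inner variables;
- the linear maps from $\xi_I$ to the corresponding vectors of its children;
- the quadratic form $|\xi_I|_I^2=\sum_{i\in I}(a_i^2+b_i^2)$ and the number $\sum_{i\in I}g_i^2/\omega_i$.

These objects have bounded size and are computed from the children in $O(1)$ operations. One more minimization at the root gives $\xi_{\rm root}$.

Each vertex also holds a pending vector $\zeta_I$. The current values of $t,s,\lambda$ at a position are the values stored at its leaf plus the images of the pending vectors on the path to the root. A step adds $\xi_{\rm root}$ to $\zeta_{\rm root}$. To *push* $I$, add the images of $\zeta_I$ to the pending vectors of its children and clear $\zeta_I$.

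To *refresh* a leaf, push its ancestors from the top down and absorb its pending vector into its stored values. Multiply or divide each of its snapshots by $1+\alpha$ until it is within a factor $1+\alpha$ of the current value. Then recompute the data along the path. Only vertices with zero pending vector are recomputed, so the representation stays valid. A refresh costs $O(\log2k)$ operations.

After each step, as long as possible, push any inner vertex with $|\zeta_I|_I>\alpha/(d+1)$ and refresh any leaf with $|\zeta_I|_I>\alpha$. Only vertices whose pending vectors have changed need to be checked. Also refresh all leaves every $\lceil\alpha J\rceil$ steps and at the end of the stage. Then the pending changes of $s_i$ and $\lambda_i$ are at most $2\alpha\bar s_i$ and $2\alpha\bar\lambda_i$. Between refreshes the denominator of $\tau_i$ changes by a factor $1+O(\alpha)$. So all snapshots have the required accuracy.

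To count the work, put $\chi_d=1$ and $\chi_j=\sqrt2\,\chi_{j+1}+1$, so that $\chi_0=O(\sqrt k)$. Let

$$\Psi=\sum_I\chi_{{\rm depth}(I)}|\zeta_I|_I.$$

The squared norms of the two images of $\zeta_I$ sum to $|\zeta_I|_I^2$. Hence any push or absorption lowers $\Psi$ by at least $|\zeta_I|_I$. Recomputing a path does not change $\Psi$. The steps of a stage raise it by $O(J\alpha\sqrt k)=O(k)$ in total.

The thresholds therefore cause $O(k(d+1)/\alpha)$ pushes and $O(k/\alpha)$ refreshes. There are also $O(k/\alpha)$ scheduled refreshes. A stage costs $O(k\log^22k)$ operations. □

LEMMA 5. *During an iteration, a run of $k$ nodes can be solved in $O(k\log^3n\log N)$ operations. On an interval between cuts whose runs are all solved, the slopes of $\tilde\mu-\mu^W$ are at most $\beta$ in absolute value, and $|\tilde D-D|\le\beta$.*

*Proof.* The *span* of the run consists of the run and its adjacent cuts, without dummy points. The kink constraints of (7) are imposed exactly at the inner nodes of the span.

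Let $t^0$ be the greatest convex minorant of $r$ on the span. It is feasible, and it is found in $O(k)$ operations. For $W=\varnothing$ the defect of the whole list is at most $\varepsilon$. Hence $|t^0-r|\le\varepsilon$ on the span and $|\partial_vf(t^0)|\le4N\varepsilon$ on the run.

Put $R=\Lambda\varepsilon$. By optimality and (4), the distance from $t^0$ to $t^W$ on the run is at most the norm of this gradient, which is less than $R$. We may therefore add the constraints $|t_v-t_v^0|\le R$ without changing the solution.

We construct an interior pair. Put $d_u=0$ at the two ends of the span and $d_u=R/\kappa_u(t^0)\in(0,\infty]$ at its inner nodes. Two sweeps compute

$$m_v=\min_u\big(d_u+|x_u-x_v|\big)$$

and a minimizer $u(v)$, where $u$ runs over the span. The vector $m$ vanishes at the ends, is positive inside, and has slopes bounded by 1.

For an inner node $v$, take the function $(x-x_v)_+-(x-x_{u(v)})_+$ and subtract the affine function agreeing with it at the ends. The result $\psi_v$ satisfies $|\psi_v|\le|x_v-x_{u(v)}|\le m_v$. Define

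$$t^1=t^0+\frac R{2k}\sum_v\frac{\psi_v}{m_v},\qquad\lambda_v=Rm_v.$$

Then $|t^1-t^0|\le R/2$. The vector $t^1$ is recovered from its kinks and end values in $O(k)$ operations.

If $u(v')=v$, then $R/m_{v'}\le\kappa_v(t^0)$. So the terms with $v'\ne v$ together lower the kink at $v$ by at most $\kappa_v(t^0)/2$. If $u(v)\ne v$, the term with index $v$ raises it by $R/(2km_v)$. If $u(v)=v$, then $\kappa_v(t^0)=R/m_v$. In every case $\kappa_v(t^0)\le R/m_v$. Consequently

$$\frac{R^2}{2k}\le\lambda_v\kappa_v(t^1)\le2R^2.$$

Since $|\kappa_v(\lambda)|\le2R$, the numbers $e_v=\partial_vf(t^1)-\kappa_v(\lambda)$ satisfy $|e_v|\le3NR$. Give the lower and upper bounds on $t_v$ the multipliers $R+(e_v)_+$ and $R+(-e_v)_+$. The resulting pair is interior, and all its products lie in $[R^2/(2k),6NR^2]$.

Apply Lemma 4 with $P=6NR^2$ and $\Gamma=P/\eta^2$, where $\eta=\beta/\Lambda$. Here $\log(k\Gamma)=O(\log n\log N)$, which gives the cost. By (3), the error $\eta$ in $\tilde t$ causes errors of at most $3N^2\eta$ in the slopes of $\tilde\mu$, $7N^2\eta$ in the residuals, and $2\eta$ in the heights above the minorant. □

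LEMMA 6. *When Search(root) returns, all runs are solved and every cut is $\gamma$-good. The entries of $\tilde t-t^*$ and the slopes of $\tilde\mu-\mu^*$ are at most $\gamma$ in absolute value. At least $|W|/8$ nodes are not $\beta$-good. The search takes $O((|W|+1)\log^5n\log N)$ operations.*

*Proof.* We show by induction that, when Search$(I)$ returns at level $h$, all runs between the outer cuts of $I$ are solved and the defect between these cuts is at most $2\beta_h$.

At the first test, $W\cap I$ is empty. In the loop, only the middle run between the outer cuts can be new, and Test solves it. Thus every test uses valid data, and Lemmas 3 and 5 give

$$D-\beta\le\hat D\le N(D+\beta).\tag{10}$$

This proves the assertion, provided the loop ends.

Suppose that the test in the loop fails with counter $j$. Then both children still contain cuts. Otherwise the tested interval would lie within an interval already accepted for one child. Its defect would be at most $2\beta_{h-1}$, and the test would pass by (10).

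For each of the four ends of $I_1,I_2$, define its *margin* to be the cuts removed from that end in this loop, together with the current end cut. A margin either contains a dummy point or has $2^j$ elements.

Assume that every margin contains a $\beta$-good point. In each child, choose one such point from each of its two margins. When the child returned, these points were cuts, and the defect between them was at most $2\beta_{h-1}$. By Lemma 2(i), all the remaining cuts of both children are $2\Lambda\beta_{h-1}$-good. By Lemma 2(ii) and (10),

$$\hat D\le N(2\Lambda^2\beta_{h-1}+\beta)\le\beta_h,$$

which contradicts the failure of the test.

Hence some margin consists of $2^j$ nodes that are not $\beta$-good. All of them are in $W$ after the next removal. In particular the loop ends after $O(\log n)$ passes. If $j$ is the last failure, the loop adds fewer than $8\cdot2^j$ nodes to $W$. Different loops add disjoint sets of nodes, so at least $|W|/8$ nodes are not $\beta$-good.

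At the root the outer cuts are the dummy points, and $D\le2\beta_H$. Lemmas 2(i) and 5 give the stated accuracy, since $2\Lambda\beta_H+\beta\le\gamma$.

A vertex whose first test fails contains a node of the final $W$. Indeed, if its children add nothing, the same test fails again. Its loop makes $O(\log n)$ tests, and each solves at most $|W\cap I|$ nodes. By Lemmas 3 and 5, including the updates of the tree, this costs $O(|W\cap I|\log^4n\log N)$ operations. The first tests of its children fit in the same bound. Summation over the $H+1$ levels finishes the proof. □

The last lemma describes what an iteration does to the scores.

LEMMA 7. *Steps (A) and (B) preserve the conditions $S\subset S^*$ and $\mu^*|_F=0$. They decide every node of score greater than $4\gamma$, and all scores in the new list are at most $4\gamma$. If a node has score greater than $\sigma_0=\beta/(18N)$ and stays undecided, its new score is also greater than $\sigma_0$.*

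*Proof.* We use the accuracy given by Lemma 6. A node selected in (A) has $\theta_v>\gamma$. Hence $\mu_v^*>0$ and $v\in S^*$.

Conversely, suppose that $\mu_v^*-\mu_u^*>3\gamma|x_v-x_u|$. Then $v\in W$, since cuts are $\gamma$-good. If $u$ lies beyond a cut $c$ adjacent to the run of $v$, then $\theta_c\le\gamma$ shows that the same inequality holds with $c$ in place of $u$. So $v$ is selected in (A). Deleting nodes cannot increase any $\theta_v$.

The numbers $\hat\kappa_v(\tilde t)$ and $\hat\kappa_v(t^*)$ differ by at most $2\gamma$. Thus a node selected in (B) has a positive kink in $z^*$, and so $\mu_v^*=0$. Every undecided node with $\hat\kappa_v(t^*)>4\gamma$ in the shortened list is selected.

At an undecided node, $\kappa_v(t^*)$ is the kink of $z^*$, which is fixed. The gaps $h_\pm$ can only grow, so $\hat\kappa_v(t^*)$ never decreases. The final deletion of free nodes does not change these gaps. This proves everything except the persistence of $\theta_v>\sigma_0$.

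Let $\theta_v>\sigma_0$, and let $u$ minimize $\mu_u^*+\sigma_0|x_u-x_v|$ over the old list. The minimum is less than $\mu_v^*$. By the triangle inequality $\theta_u\le\sigma_0\le\gamma$, so $u$ is not selected in (A). If $u$ is deleted as a free node, some free node between $u$ and $v$ remains, and it can replace $u$. In either case the new value of $\theta_v$ exceeds $\sigma_0$. □

**Optimality and complexity analysis.** We now combine the lemmas.

THEOREM. *Let $x_1<\dots<x_n$ and $y\in\mathbb R^n$ be arbitrary, let $w_i>0$, and put $N=\sum_iw_i/\min_iw_i$. For any initial $S_0\subset S^*$, the algorithm returns the exact solution of (1) after at most $n-2-|S_0|$ iterations. It is deterministic, never removes an index from the active set, and uses*

$$O\big(n+(n-|S_0|)\log^5n\,\log N\big)$$

*operations. For rational input, all the numbers it computes have size polynomial in the size of the input. In particular, for equal weights it is strongly polynomial and uses $O(n\log^6n)$ operations.*

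*Proof.* By Lemma 7 the conditions on $S$ and $F$ hold throughout. If $\varepsilon=0$, then $\nabla f(r)=0$ and $D(0,n+1)=0$. Lemma 2(i) with $\beta=0$ gives $r=t^*$. So $t^*$ minimizes $f$ without constraints, which means that $z^*=z(S)$.

*Number of iterations.* Let $\sigma_{\max}$ be the largest score at the start of an iteration. By Lemma 1 every node is $18N\sigma_{\max}$-good. Lemmas 2(ii) and 3, applied with $W=\varnothing$, give

$$\varepsilon\le18N^2\Lambda\,\sigma_{\max}\le\Lambda^2\sigma_{\max}.\tag{11}$$

If $\varepsilon>0$, then $\sigma_{\max}>4\gamma$, because $\gamma=\varepsilon/\Lambda^{3H+5}$. By Lemma 7 the iteration decides at least one index. There are initially $n-2-|S_0|$ undecided indices.

*Total size of the working sets.* Let $\varepsilon',\gamma'$ be the parameters of the next iteration. Lemma 7 and (11) give $\varepsilon'\le4\Lambda^2\gamma$. Hence

$$4\gamma'\le\frac{16\beta}{\Lambda}\le\frac{\beta}{18N}.$$

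Call an undecided node *charged* in an iteration if its score exceeds $\beta/(18N)$. By Lemma 7, a charged node that stays undecided has score greater than $4\gamma'$ in the next iteration, and is decided there. Thus each index is charged at most twice.

By Lemma 1, a node that is not $\beta$-good lies within four steps of a charged node. Each charged node accounts for at most nine such nodes. Lemma 6 now gives

$$\sum_{\text{iterations}}|W|\le8\cdot9\cdot2\,(n-|S_0|).$$

So all searches together take $O((n-|S_0|)\log^5n\log N)$ operations.

*Remaining work.* Step (A) compares $\tilde\mu_v$ with $\min_u(\tilde\mu_u+2\gamma|x_u-x_v|)$, which takes two sweeps over each run. For step (B), the tree also maintains the maximum of $\hat\kappa_v(\tilde t)$ over undecided nodes. Each selected node is then found in $O(\log n)$ operations.

Each index is decided at most once and deleted at most once. Such an event changes $O(1)$ coefficients of $f$, reference values and leaves. Resetting $W$ changes $O(|W|)$ leaves. By Lemma 3 these costs fit in the stated bound. Initialization and the computation of $z(S)$ take $O(n+(n-|S_0|)\log^2n)$ operations.

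*Sizes of the numbers.* At the start of an iteration, $f$, $r$ and $\varepsilon$ are determined by the input and the sets $S,F$. They come from linear systems and hulls, and have polynomial size. Every call of Lemma 5 starts from these data, so sizes do not accumulate from one call to the next.

Within a call, each snapshot is its initial value times a power of $1+\alpha$ with polynomially bounded exponent. Each step (9) solves a linear system determined by the snapshots and $f$, and the forms stored in the tree come from eliminations in this system. Each iterate is the starting point plus a sum of polynomially many steps. Each pending vector $\zeta_I$ is a sum of the vectors $\xi_I$ of such steps. All these numbers have polynomial size. □

**Conclusion.** For equal weights, convex regression can be solved exactly and deterministically in $O(n\log^6n)$ operations, whatever the data and the design points. The same bound holds when the ratio of the largest weight to the smallest is polynomial in $n$. The algorithm has the growing active set and the linear iteration bound sought in [1].

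Our bound for general weights retains the factor $\log N$, which enters through (4), and we have not removed it. The constants are large, and we make no claim about practical speed. The argument also does not cover $k$-monotone regression for $k\ge3$.

## References

1. Gudkov A. A., Mironov S. V., Sidorov S. P., Tyshkevich S. V. A dual active set algorithm for optimal sparse convex regression, *Vestn. Samar. Gos. Tekhn. Univ., Ser. Fiz.-Mat. Nauki*, 2019, vol. 23, no. 1, pp. 113–130.
2. Hildreth C. Point estimates of ordinates of concave functions, *J. Amer. Stat. Assoc.*, 1954, vol. 49, pp. 598–619.
3. Dykstra R. L. An algorithm for restricted least squares regression, *J. Amer. Stat. Assoc.*, 1983, vol. 78, pp. 837–842.
4. Fraser D. A. S., Massam H. A mixed primal-dual bases algorithm for regression under inequality constraints. Application to concave regression, *Scand. J. Stat.*, 1989, vol. 16, pp. 65–74.
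5. Groeneboom P., Jongbloed G., Wellner J. A. The support reduction algorithm for computing non-parametric function estimates in mixture models, *Scand. J. Stat.*, 2008, vol. 35, pp. 385–399.
6. Dimiccoli M. *Fundamentals of cone regression*, 2015, arXiv:1507.06496.
7. Best M. J., Chakravarti N. Active set algorithms for isotonic regression: A unifying framework, *Math. Program.*, 1990, vol. 47, pp. 425–439.
8. Burdakov O., Sysoev O. A dual active-set algorithm for regularized monotonic regression, *J. Optim. Theory Appl.*, 2017, vol. 172, pp. 929–949.
9. Durfee D., Gao Y., Rao A. B., Wild S. *Efficient second-order shape-constrained function fitting*, 2019, arXiv:1905.02149.
10. Tardos É. A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 1986, vol. 34, pp. 250–256.
11. Granot F., Skorin-Kapov J. Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm, *Math. Program.*, 1990, vol. 46, pp. 225–236.
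12. Cui B., Li H., Miao X. *Extending Tardos's theorem to separable convex quadratic programming*, 2026, arXiv:2610.07465.
13. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, 2026, arXiv:2612.15390.
14. Dong S., Lee Y. T., Ye G. *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, 2020, arXiv:2011.05365.
15. Gu Y., Song Z., Zhang L. *Faster algorithms for structured linear and kernel support vector machines*, 2023, arXiv:2307.07735.
16. Cohen M. B., Lee Y. T., Song Z. *Solving linear programs in the current matrix multiplication time*, 2018, arXiv:1810.07896.
17. van den Brand J. *A deterministic linear program solver in current matrix multiplication time*, 2019, arXiv:1910.11957.
18. Lee Y. T., Vempala S. S. *Tutorial on the robust interior point method*, 2021, arXiv:2108.04734.
19. Karmarkar N. A new polynomial-time algorithm for linear programming, *Combinatorica*, 1984, vol. 4, pp. 373–395.
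20. Overmars M. H., van Leeuwen J. Maintenance of configurations in the plane, *J. Comput. Syst. Sci.*, 1981, vol. 23, pp. 166–204.
21. Goemans M. X., Williamson D. P. A general approximation technique for constrained forest problems, *SIAM J. Comput.*, 1995, vol. 24, pp. 296–317.
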